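\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ts}{\theta_*}
\newcommand{\that}{\hat\theta}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Single Index Bandits: A Short Proof of the Square-Root Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a single index bandit, the mean reward is an unknown function of a linear predictor. For increasing reward functions, the main theorem of Kang et al.\ bounds the regret of their algorithm ESTOR by $\tilde O(dK^{3/2}\sqrt T)$, with $K$ arms in dimension $d$. We give a short, self-contained proof for the same algorithm and the same tuning. It rests on one observation: translating all arms by a common vector does not change which one is chosen, so the chosen arm has at most $K$ times the Fisher information of a single arm. This replaces the moment calculation in the original proof, dispenses with one of its three assumptions, and lowers the regret after the first epoch to $\tilde O(dK\sqrt T)$. We also identify the signal strength hidden in the constant, and show by an example that this constant cannot in general be independent of $K$.
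\end{abstract}

\section{Introduction}

A contextual bandit learner repeatedly chooses among arms described by feature vectors, and sees only the reward of its choice. Generalized linear bandits \citep{filippi,li} model the mean reward as $f(x^\top\ts)$ with a known link $f$. \citet{kang} introduced the single index bandit, in which $f$ is unknown as well. Their main result (Theorem 3.5 there) is that $\sqrt T$ regret remains attainable when $f$ is increasing. Their algorithm, ESTOR, plays greedily in epochs of doubling length. After each epoch it estimates the direction of $\ts$ by a truncated average of reward times score.

The difficulty in analyzing ESTOR is that greedy play changes the distribution of the pulled arm, and one needs the second moment of the score of this new distribution. \citet{kang} compute the score, which contains a density divided by a distribution function, and bound its pieces separately. With an extra assumption on the one-dimensional projections of the arms, they obtain a bound of order $K^3$. For matrix and tensor arms, \citet{liu} work with the same formula and obtain a bound quadratic in $K$ without that assumption.

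We avoid this computation. Describe the arm set by the winning arm and the offsets of the other arms from it. The condition for winning then involves only the offsets, so it contributes nothing when we differentiate in the position of the winner. What remains is a sum of $K$ independent centered scores. Our contributions are the following.

\begin{itemize}
\item We prove the regret bound of ESTOR from two short lemmas, using only integration by parts and the H\"older and Markov inequalities. Appendices~\ref{app:est} and~\ref{app:regret} contain the entire proof.
\item The proof needs no assumption on projections. After the first epoch, it replaces the factor $K^{3/2}$ by $K$ for the original thresholds, and by $\sqrt K$ for rescaled thresholds.
\item We make the hidden constant explicit. It contains $1/\mu$, where $\mu$ is the least average slope of $f$ under greedy play. A remark of \citet{kang} names instead the average slope under uniform play. We prove that this version holds for every fixed instance once $T$ is large, and that it is false as a bound uniform in $K$ and $T$.
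\end{itemize}

Appendix~\ref{app:related} discusses related work and credits the tools we use. Appendix~\ref{app:novelty} compares our proof with the earlier ones.

\section{Preliminaries}\label{sec:prelim}

Fix $T\ge2$, $K\ge2$ and $\delta\in(0,1)$. In round $t\in[T]$, the arms $x_{t,1},\dots,x_{t,K}\in\R^d$ are drawn from a known density $p$, independently of each other and of the past. The learner pulls one of them, $x_t$, and receives $y_t=f(x_t^\top\ts)+\eta_t$. Given everything that precedes it, $\eta_t$ has mean zero and variance at most $\sigma^2$. The parameter $\ts$ is unknown, with $\|\ts\|_1=1$. The link $f$ is unknown, nondecreasing and continuously differentiable. If $x_{t,*}$ is the arm of round $t$ that maximizes $x^\top\ts$, the regret is
\[
R_T=\sum_{t=1}^T\bigl[f(x_{t,*}^\top\ts)-f(x_t^\top\ts)\bigr].
\]
As in \citet[Lemma C.1]{kang}, $p$ is continuously differentiable on $\R^d$. Throughout, $X$ denotes a draw from $p$.

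\begin{definition}
The score of a density $q$ is $S^q=-\nabla q/q$, with $0/0=0$. Its $j$th entry is $S^q_j$.
\end{definition}

A nonnegative $C^1$ function has zero gradient wherever it vanishes, so $qS^q=-\nabla q$ everywhere for such $q$. We use the two basic assumptions of \citet{kang}.

\begin{assumption}\label{as:score}
$\E[S^p_j(X)^2]\le M$ for every $j\in[d]$.
\end{assumption}

\begin{assumption}\label{as:bound}
$\|X\|_\infty\le L$ almost surely, and $|f|\le L_f$ and $|f'|\le L_{f'}$ on $[-L,L]$.
\end{assumption}

Let $\mu_*=\E f'(X^\top\ts)$. We take $\mu_*>0$, which is automatic when $f$ is strictly increasing. The degenerate case treated by \citet[Lemma D.1]{kang}, in which $\mu_*=0$ and the support of $X^\top\ts$ is an interval, is immediate: the continuous function $f'\ge0$ vanishes on that interval, so $R_T=0$.

\section{Methods}

We first bound the estimation error in one greedy epoch and then deduce the regret bound. Finally, we examine the constant in that bound.

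\subsection{Single Index Model Estimator under Greedy Sampling}

The \emph{greedy rule} with direction $v\ne0$ pulls the arm maximizing $x^\top v$. Ties have probability zero. Any of the $K$ arms can win, and it wins when the other $K-1$ rank below it, so the pulled arm has density
\begin{equation}\label{eq:q}
q_v(x)=K\,p(x)\,\P(X^\top v\le x^\top v)^{K-1}.
\end{equation}
At $v=0$ this formula is not a density. There we follow \citet{liu} and pull a uniformly random arm, so $q_0=p$. From $n$ rounds of the rule $v$, the estimator of \citet{kang}, with regularization parameter zero, is
\begin{equation}\label{eq:est}
\that=\frac1n\sum_{t=1}^n\phi_\tau\bigl(y_tS^{q_v}(x_t)\bigr),
\end{equation}
where $\phi_\tau$ clips each entry to $[-\tau,\tau]$. Put
\[
\mu(v)=\int f'(x^\top\ts)\,q_v(x)\,dx,\qquad V=KM(\sigma^2+L_f^2).
\]

\begin{theorem}\label{thm:est}
Under Assumptions~\ref{as:score} and~\ref{as:bound}, for any $v\in\R^d$ and $\tau,s>0$, with probability at least $1-2de^{-s}$,
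\[
\|\that-\mu(v)\ts\|_\infty\le\frac V\tau+\frac{\tau s}{n}.
\]
\end{theorem}

\paragraph{Proof sketch of Theorem~\ref{thm:est}:} Before clipping, each summand has mean $\mu(v)\ts$, by integration by parts. Its entries have second moment at most $V$, by the translation argument. One exponential inequality then controls bias and deviation together. The full proof is in Appendix~\ref{app:est}.

\subsection{Regret Bound for Increasing Reward Functions}

Algorithm~\ref{alg} restates ESTOR in this notation. Epoch $i$ has $n_i=2^{i-1}T_0$ rounds and ends at time $(2^i-1)T_0$.

\begin{algorithm}[ht]
\caption{ESTOR \citep{kang}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} horizon $T$, integer $T_0\ge1$, thresholds $\tau_2,\tau_3,\dots$
\State Set $\that_1=0$.
\For{$i=1,2,\dots$}
\State Play the greedy rule $\that_i$ for $n_i$ rounds, halting after round $T$.
\State Compute $\that_{i+1}$ from these rounds by Eqn.~\eqref{eq:est}, with $v=\that_i$ and $\tau=\tau_{i+1}$.
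\EndFor
\end{algorithmic}
\end{algorithm}

Write $\ell=\log(2d\log_2(T)/\delta)$, and define the \emph{signal} $\mu=\inf_v\mu(v)$. It is always positive, since
\begin{equation}\label{eq:mu}
\mu\ge\max\Bigl\{\min_{[-L,L]}f',\ \ L_{f'}(\mu_*/L_{f'})^K\Bigr\}.
\end{equation}
The first bound is clear. For the second, the $K$ numbers $f'(x_{t,a}^\top\ts)/L_{f'}$ lie in $[0,1]$, so the one belonging to the pulled arm is at least their product. By independence, the product has mean $(\mu_*/L_{f'})^K$.

\begin{theorem}\label{thm:regret}
Run Algorithm~\ref{alg} with any $T_0$ and with $\tau_i=b\sqrt{n_{i-1}/\ell}$, where $b>0$. Under Assumptions~\ref{as:score} and~\ref{as:bound}, with probability at least $1-\delta$,
\[
R_T\le2L_fT_0+\frac{8LL_{f'}}{\mu}\Bigl(\frac Vb+b\Bigr)d\sqrt{T\ell}.
\]
\end{theorem}

\paragraph{Proof sketch of Theorem~\ref{thm:regret}:} After the first epoch, the estimate used in round $t$ is built from at least $t/4$ samples. The regret of a greedy step is at most a multiple of the estimation error, hence of order $t^{-1/2}$, and we sum over $t$. The full proof is in Appendix~\ref{app:regret}.

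\medskip
The original tuning is $b=\sqrt3$, for which the second term is $O(dK\sqrt{T\ell}/\mu)$. The choice $b=\sqrt K$ gives $O(d\sqrt{KT\ell}/\mu)$, and it too needs no knowledge of the model constants. In particular, we recover the theorem of Kang et al.

\begin{corollary}[Theorem 3.5 of \citealp{kang}]\label{cor}
In addition to Assumptions~\ref{as:score} and~\ref{as:bound}, suppose that $\E[p_v(X^\top v)^2]\le C$ whenever $\|v\|_\infty=1$, where $p_v$ is the density of $X^\top v$. Take $\tau_i=\sqrt{3n_{i-1}/\ell}$ and $T_0\le d\sqrt{K^3T\ell}$. Then, with probability at least $1-\delta$,
\[
R_T=O\bigl(dK^{3/2}\sqrt{CT\ell}\bigr),
\]
where the implied constant depends only on $L,L_f,L_{f'},M,\sigma$ and a lower bound on $\mu$.
\end{corollary}

\subsection{Dependence on the Signal}

The theorem of \citet{kang} leaves its constant unspecified. Their Remark D.2 says that the constant contains a factor $1/\mu_*$, and hence a factor $1/c$ when $f'\ge c>0$. Eqn.~\eqref{eq:mu} gives the factor $1/c$, uniformly in $K$. For a general link, it bounds $1/\mu$ in terms of $\mu_*$, $L_{f'}$ and $K$. The next result describes when the factor $1/\mu_*$ alone suffices. The proofs above do not use it.

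\begin{proposition}\label{prop}
\leavevmode
\begin{enumerate}
\item[(a)] In the setting of Theorem~\ref{thm:regret}, $R_T\le2L_fT_0+B\ell\log T$ with probability at least $1-\delta$, where $B$ depends only on $b$ and the instance (including $K$). Consequently, for a fixed instance, fixed $\delta$ and all large $T$, Corollary~\ref{cor} holds with implied constant $6LL_f$, which involves no signal at all.
\item[(b)] There are a fixed density and a fixed link, strictly increasing on $[-L,L]$, that satisfy the assumptions of Corollary~\ref{cor} with $d=1$ and have the following property. For some $\gamma>0$ and arbitrarily large $T$, ESTOR with $K=\lceil\log^2(8T)\rceil$ arms, $T_0=1$, any thresholds and standard normal noise has $\P(R_T\ge\gamma T)\ge\gamma$.
\end{enumerate}
\end{proposition}

In part (b), $\mu_*$ is a fixed positive number. So for $\delta<\gamma$, no bound of the form $\mathrm{poly}(K)\cdot\tilde O(\sqrt T)/\mu_*$ can hold uniformly in $K$ and $T$. The reason is that a good greedy rule may visit only the part of the link that is nearly flat, and ESTOR then loses the direction it has learned. The proof is in Appendix~\ref{app:signal}.

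\section{Conclusion}

Greedy selection commutes with translation, so it multiplies Fisher information by at most $K$. Given this fact, the regret bound for ESTOR follows from a clipped-mean inequality and the sum of $t^{-1/2}$.

\textbf{Limitation and Future Work:} Like the original theorem, ours requires i.i.d.\ arms with a known density and a monotone link. We do not claim that the dependence on $d$, $K$ or $\mu$ is optimal. It would be useful to find an equally cheap algorithm that avoids the failure in Proposition~\ref{prop}(b).

\appendix
\begin{center}\Large\bfseries Appendix\end{center}

\section{Related Work and Discussion}\label{app:related}

\paragraph{Single Index Bandits:} The model, the algorithm, Eqn.~\eqref{eq:q}, and the plan of converting one epoch's estimation error into the next epoch's regret are due to \citet{kang}. The closest later work is \citet{liu}, who analyze a low-rank variant of ESTOR with a different estimator. They already avoid the assumption on projections, working from a bound on the full second moment matrix of the score. They also recognize that the signal must be measured under the greedy distributions, and they impose its positivity as a condition. Our $\mu$ is the best constant in their condition. \citet{dey} treat non-monotone links, while \citet{ma}, \citet{aryakernel} and \citet{aryaong} study models with a separate index for each arm.

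\paragraph{Single Index Models and Robust Means:} \citet{yang} estimate the index through Stein's identity and truncation, and \citet{bubeck} use truncated means in bandits. Lemma~\ref{lem:clip} is the method of \citet{catoni}, which bounds the exponential of an influence function by a quadratic, applied to ordinary clipping. \citet{liu} use an influence function of Catoni's type in their estimator.

\paragraph{Fisher Information:} It is classical that Fisher information adds over independent observations and cannot increase on passing to a statistic. \citet{zamir} uses these facts to prove the convolution inequality of \citet{stam}, and our Cauchy--Schwarz step has the same form as that of \citet{blachman}. Lemma~\ref{lem:fisher} applies this reasoning to the greedy choice in place of a sum. We know of no earlier use of it for this problem.

\paragraph{Greedy Contextual Bandits:} Proposition~\ref{prop}(a) uses the standard margin argument \citep{gz,bastani}. \citet{aryaong} obtain logarithmic regret for a different greedy Stein method, in a two-arm model with Gaussian contexts.

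\section{Summary of Technical Novelty}\label{app:novelty}

The main simplification is Lemma~\ref{lem:fisher}. Both \citet{kang} and \citet{liu} work with the formula
\[
S^{q_v}(x)=S^p(x)-(K-1)\frac{p_v(x^\top v)}{F_v(x^\top v)}\,v,
\]
where $F_v$ is the distribution function of $X^\top v$, and both require $K\ge3$. Bounding the second term means controlling the projected density $p_v$ uniformly over directions. Our proof uses neither this formula nor any estimate on $p_v$. The other savings are routine. Lemma~\ref{lem:clip} replaces an optimization argument, a separate bias bound and Bernstein's inequality. Summing over rounds replaces a sum over epochs with a special case for the last one.

The sharper moment bound also matters for the theorem as stated. The proof of \citet{kang} invokes an estimation bound whose threshold is scaled by the square root of the second moment, whereas their regret theorem prescribes an unscaled threshold. With an unscaled threshold, the bias bound $V/\tau$ is linear in the second moment. Moment bounds of order $K^3$ or $K^2$ then yield regret bounds of order $K^3$ or $K^2$. A moment bound of order $K$ yields the stated $K^{3/2}$ with room to spare.

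\section{Proof of Theorem~\ref{thm:est}}\label{app:est}

\subsection{Useful Lemmas}

\begin{lemma}\label{lem:fisher}
For every $v$, the density $q_v$ is $C^1$ with compact support, and $\int(S_j^{q_v})^2q_v\le KM$ for all $j\in[d]$.
\end{lemma}

\begin{proof}
The case $v=0$ holds by assumption. For $v\ne0$, we have $\P(X^\top v\le x^\top v)=\int_{u^\top v\le0}p(x+u)\,du$. Hence Eqn.~\eqref{eq:q} reads
\[
q_v(x)=\int_Ur(x,u)\,du,\qquad r(x,u)=K\,p(x)\prod_{a=2}^Kp(x+u_a),
\]
where $U=\{(u_2,\dots,u_K):u_a^\top v\le0\text{ for all }a\}$. On $\R^d\times U$, the function $r$ is the joint density of the winner among i.i.d.\ arms $X_1,\dots,X_K$ and the offsets of the other arms from it, listed in their original order.

The set $U$ does not depend on $x$, and $r$ is $C^1$ with compact support. So $q_v$ is $C^1$ with compact support, and $\partial_jq_v=\int_U\partial_jr\,du$, where $\partial_j=\partial/\partial x_j$. By Cauchy--Schwarz,
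\[
(\partial_jq_v)^2\le q_v\int_U\Bigl(\frac{\partial_jr}{r}\Bigr)^2r\,du.
\]
Where $r>0$, the ratio $-\partial_jr/r=S_j^p(x)+\sum_{a\ge2}S_j^p(x+u_a)$ is the sum of the scores of all $K$ arms, whichever of them won. Dividing by $q_v$ and integrating over $x$ gives
\[
\int(S_j^{q_v})^2q_v\le\E\Bigl[\Bigl(\sum_{a=1}^KS^p_j(X_a)\Bigr)^2\Bigr]\le KM,
\]
because the summands are independent and have mean $-\int\partial_jp=0$.
\end{proof}

\begin{lemma}\label{lem:clip}
Suppose each of $W_1,\dots,W_n$ has mean $m$ and second moment at most $V$, conditionally on the earlier ones. For any $\tau,s>0$, with probability at least $1-2e^{-s}$,
\[
\Bigl|\frac1n\sum_{t=1}^n\phi_\tau(W_t)-m\Bigr|\le\frac V\tau+\frac{\tau s}n.
\]
\end{lemma}

\begin{proof}
For all real $z$, we have $e^{\phi_1(z)}\le1+z+z^2$. This follows from the power series when $|z|\le1$, and the right side exceeds $3$ when $z>1$ and exceeds $1$ when $z<-1$. Taking $z=W_t/\tau$,
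\[
\E\bigl[e^{\phi_\tau(W_t)/\tau}\mid W_1,\dots,W_{t-1}\bigr]\le1+\frac m\tau+\frac V{\tau^2}\le e^{m/\tau+V/\tau^2}.
\]
Iterating and applying Markov's inequality, $\sum_t\phi_\tau(W_t)/\tau$ exceeds $nm/\tau+nV/\tau^2+s$ with probability at most $e^{-s}$. The same argument applies to $-W_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:est}}

Fix $j$ and let $W_t=y_tS_j^{q_v}(x_t)$. Given the past, $x_t$ has density $q_v$. Integration by parts shows that $W_t$ has conditional mean
\[
-\int f(x^\top\ts)\,\partial_jq_v(x)\,dx=\mu(v)\,\theta_{*,j}.
\]
Given the past and $x_t$, the second moment of $y_t$ is at most $L_f^2+\sigma^2$. So the conditional second moment of $W_t$ is at most $V$, by Lemma~\ref{lem:fisher}. Apply Lemma~\ref{lem:clip} and take a union bound over $j$. \qed

\section{Proof of Theorem~\ref{thm:regret} and Corollary~\ref{cor}}\label{app:regret}

\subsection{Proof of Theorem~\ref{thm:regret}}

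Let $\epsilon=(V/b+b)\sqrt\ell$. Epoch $i$ starts no earlier than round $2^{i-1}$, so at most $\log_2T$ epochs follow the first. For each such epoch $i$, apply Theorem~\ref{thm:est} with $s=\ell$ to epoch $i-1$, conditionally on the history before it. With probability at least $1-2d\log_2(T)e^{-\ell}=1-\delta$, all of these epochs satisfy
\[
\|\that_i-\mu(\that_{i-1})\ts\|_\infty\le\epsilon/\sqrt{n_{i-1}}.
\]
On this event, take a round $t$ in epoch $i\ge2$, so that $t\le2^iT_0=4n_{i-1}$. The vector $w_t=x_{t,*}-x_t$ satisfies $w_t^\top\that_i\le0\le w_t^\top\ts$ and $\|w_t\|_1\le2Ld$. Therefore
\begin{equation}\label{eq:gap}
\mu\,w_t^\top\ts\le w_t^\top\bigl(\mu(\that_{i-1})\ts-\that_i\bigr)\le\frac{2Ld\epsilon}{\sqrt{n_{i-1}}}\le\frac{4Ld\epsilon}{\sqrt t}.
\end{equation}
This round has regret at most $L_{f'}w_t^\top\ts$, and each round of the first epoch has regret at most $2L_f$. Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, we get $R_T\le2L_fT_0+8LL_{f'}d\epsilon\sqrt T/\mu$. \qed

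\subsection{Proof of Corollary~\ref{cor}}

With $b=\sqrt3$ and the given $T_0$, Theorem~\ref{thm:regret} yields $R_T=O(dK^{3/2}\sqrt{T\ell})$. It remains to check that $C$ cannot be small. If $v$ is a coordinate vector, H\"older's inequality gives $1=(\int_{-L}^Lp_v)^3\le4L^2\int p_v^3\le4L^2C$. Thus $1\le2L\sqrt C$. \qed

\begin{remark}
\citet[Appendix H.2]{kang} also allow unbounded arms, such as Gaussian ones. Our proof covers these when the bounds on $f$ and $f'$ hold on all of $\R$. Assumption~\ref{as:score} makes $\partial_jr$ integrable, so by Fubini's theorem $\int_U\partial_jr\,du$ is an integrable weak derivative of $q_v$. This suffices for both the moment bound and the integration by parts. The only other use of bounded arms is in Eqn.~\eqref{eq:gap}. Hence Theorem~\ref{thm:regret} holds for any $L$, with the failure probability increased by $KT\,\P(\|X\|_\infty>L)$.
\end{remark}

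\section{Proof of Proposition~\ref{prop}}\label{app:signal}

\subsection{Part (a)}

Repeat the proof of Theorem~\ref{thm:regret} with $s=2\ell$. This at most doubles the error bound, and it lowers the failure probability to $\delta e^{-\ell}\le\delta/2$. Eqn.~\eqref{eq:gap} becomes $w_t^\top\ts\le a_t:=8Ld\epsilon/(\mu\sqrt t)$ for $t>T_0$.

Let $E_t$ be the event that two arms of round $t$ have values of $x^\top\ts$ within $a_t$ of each other. If $0<w_t^\top\ts\le a_t$, then $E_t$ occurs. So with probability at least $1-\delta/2$,
\[
R_T\le2L_fT_0+L_{f'}\sum_{t=2}^T\xi_t,\qquad\xi_t=\min\{a_t,2L\}\,\mathbf 1_{E_t}.
\]
Since $p$ is bounded with compact support, $X^\top\ts$ has a density bounded by some $\rho<\infty$. A union bound over pairs gives $\P(E_t)\le K^2\rho a_t$, and therefore
\[
m:=\sum_{t=2}^T\E\xi_t\le K^2\rho\,(8Ld\epsilon/\mu)^2\log T.
\]
The $\xi_t$ are independent, and $e^z\le1+2z$ on $[0,1]$, so $\E\exp(\sum_t\xi_t/(2L))\le e^{m/L}$. By Markov's inequality, $\sum_t\xi_t\le2m+2L\ell$ except with probability $e^{-\ell}\le\delta/2$. As $\epsilon^2=(V/b+b)^2\ell$, this proves the first claim.

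For a fixed instance and fixed $\delta$, we have $B\ell\log T\le L_f\sqrt{T\ell}$ once $T$ is large. In the setting of Corollary~\ref{cor}, this gives $R_T\le3L_fdK^{3/2}\sqrt{T\ell}\le6LL_fdK^{3/2}\sqrt{CT\ell}$. \qed

\subsection{Part (b)}

Take $\ts=1$ and $p(x)=\frac{15}{16}(1-x^2)^2$ on $[-1,1]$, with $p=0$ elsewhere. This density is $C^1$, and we may take $L=1$, $M=10$ and $C=1$. Let $G(z)=\P(X>z)$, and set
\[
f(z)=-e^{-1/G(z)}\quad(z<1),\qquad f(z)=0\quad(z\ge1).
\]
Then $f$ is $C^1$, takes values in $[-1,0]$, and is strictly increasing on $[-1,1]$. Put $\alpha=-\E f(X)>0$. Let $T=2^H-1$, where $H\ge3$ is large enough that $1/(4T)\le\alpha/2$.

If $X^+$ is the largest of $K$ arms, then $G(X^+)$ is the minimum of $K$ independent uniform variables. Splitting according to whether it exceeds $K^{-1/2}$,
\begin{equation}\label{eq:flat}
\E|f(X^+)|\le e^{-\sqrt K}+(1-K^{-1/2})^K\le2e^{-\sqrt K}\le\frac1{4T}.
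\end{equation}

Condition on a history with $\that_{H-1}>0$, so that epoch $H-1$ always pulls the largest arm. The total variation distance between $N(z,1)$ and $N(0,1)$ is at most $|z|$. By Eqn.~\eqref{eq:flat}, the arms and rewards of this epoch are thus within total variation $1/4$ of the same arms with pure-noise rewards. With pure-noise rewards, the estimate \eqref{eq:est} is symmetric about zero, because $\phi_\tau$ is odd. So $\that_H\le0$ with conditional probability at least $1/2-1/4$. It follows that
\[
\P(\that_{H-1}\le0)+\P(\that_H\le0)\ge1/4.
\]

When $\that_i\le0$, epoch $i$ pulls either the smallest arm or a uniformly random one. Its expected regret per round is then at least $\alpha-1/(4T)\ge\alpha/2$. Epochs $H-1$ and $H$ each have at least $T/4$ rounds, so $\E R_T\ge\alpha T/32$. Since $0\le R_T\le T$, we conclude that $\P(R_T\ge\gamma T)\ge\gamma$ for $\gamma=\alpha/64$. \qed

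\end{document}
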